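# On the clusters of an undersmoothed kernel density estimate and the critical dimension of modal clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We identify the limit of clustering by the gradient lines of a kernel density estimate when the bandwidth is polynomially smaller than $n^{-1/(d+4)}$, so that the lines are still consistent but the estimate has many spurious modes. The limit depends on the dimension. If $d\ge 6$, the clusters disintegrate: the mass of the largest one tends to zero. If $2\le d\le 4$, then over a polynomial range of bandwidths each population cluster is cut into exactly two pieces along a deterministic hypersurface, and all other modes together attract a vanishing mass.

**Keywords:** modal clustering, gradient lines, mean-shift, undersmoothing, Lyapunov exponent.

## 1. Introduction

In the approach to clustering that goes back to Fukunaga and Hostetler (1975), two points belong together when the gradient lines of the density $f$ lead them to the same mode. Given an i.i.d. sample $X_1,\dots,X_n$ in $\mathbb R^d$, one replaces $f$ with

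$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^n\Phi\Big(\frac{x-X_i}{h}\Big)$$

and follows the solutions of

$$\hat x'(t)=\nabla\hat f(\hat x(t)). \tag{1}$$

These are the curves that the mean-shift iteration $x\mapsto x+a\nabla\hat f(x)/\hat f(x)$ traces as $a\to0$.

Arias-Castro, Mason and Pelletier (2016) proved that the estimated lines are consistent when $nh^{d+6}/\log n\to\infty$. Their proof rests on a stability theorem for functions that are close in $C^2$. Later work on the clusters and the lines (Azizyan et al., 2015; Chen et al., 2017; Casa et al., 2020; Arias-Castro and Qiao, 2022, 2026) also relies on a consistent Hessian, and therefore needs at least $nh^{d+4}\to\infty$.

That theory stops at the usual bandwidth for density estimation, $h\asymp n^{-1/(d+4)}$. The gradient remains consistent well beyond it, down to $h\approx n^{-1/(d+2)}$. In between, the number of modes of $\hat f$ diverges (Mammen, 1995; Konakov and Mammen, 1997; Geshkovski et al., 2024). Counting modes, however, does not say how the mass is divided among them. To our knowledge, the limit of the clustering in this range has not been determined.

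One would expect the clusters to break into many small fragments. We prove that this happens when $d\ge6$, and that for moderate undersmoothing it fails when $2\le d\le4$. In these dimensions the clustering converges to a deterministic partition with exactly twice the correct number of clusters.

The mechanism is as follows. Almost all gradient lines approach a mode along its flattest direction, from one of two sides, and so form two thin bundles. On the cross-section of a bundle, the estimation error acts as a random gradient flow in dimension $d-1$. For an isotropic Brownian flow of gradient type in that dimension, the top Lyapunov exponent is proportional to $(d-1)-4$. This computation is due to Le Jan (1985) and Baxendale and Harris (1986); see Wilkinson and Mehlig (2003) for related coalescence effects in physics. Thus noise tightens a bundle when $d\le4$ and scatters it when $d\ge6$.

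Diffusion approximations, such as those of Khasminskii (1966) and Kesten and Papanicolaou (1979), cover weak noise over a bounded number of Lyapunov times. We borrow their device of conditioning with a lag. But we must follow the lines for polynomially many Lyapunov times, and through the rare places where the noise cancels the gradient, because those places decide the cluster.

Section 2 contains the results on individual lines. Section 3 draws the consequences for clustering. The proofs are in Section 4.

## 2. Main results

We first fix the setting. Let $d\ge2$. The density $f$ is $C^3$ with bounded derivatives up to order 3. The kernel $\Phi$ is a spherically symmetric $C^\infty$ density supported in the unit ball, and $R=\int(\partial_1\Phi)^2$. The bandwidth satisfies

$$h=n^{-\gamma+o(1)},\qquad \frac1{d+4}<\gamma<\frac1{d+2}. \tag{2}$$

We call a local maximum $x^\star$ of $f$ *simple* if the eigenvalues of $-\nabla^2f(x^\star)$ satisfy

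$$0<\nu_1<\nu_2\le\dots\le\nu_d .$$

Let $x^\star$ be simple, let $e_1$ be a unit eigenvector for $\nu_1$, and let $\mathcal A$ be the basin of attraction of $x^\star$. Let $\mathcal A^\pm$ be the set of points of $\mathcal A$ whose gradient line $x(t)$ satisfies

$$\frac{x(t)-x^\star}{\|x(t)-x^\star\|}\to\pm e_1 .$$

Near a sink, a $C^2$ vector field is $C^1$-conjugate to its linear part (Hartman, 1960). Hence the two *halves* $\mathcal A^\pm$ are open, and the rest of $\mathcal A$ is a hypersurface, the strong stable manifold of $x^\star$.

We write $\hat e(x)$ for the limit, when it exists, of the solution of (1) that starts at $x$. The abbreviation w.h.p. means with probability tending to one. The first result locates this end point.

**Theorem 1 (End points)** *Let $x\in\mathcal A^\pm$. Then w.h.p. $\hat e(x)$ exists and is a nondegenerate local maximum of $\hat f$. Moreover,*

$$\frac{\hat e(x)-x^\star}{r_n}\to\pm e_1\ \text{ in probability},\qquad r_n=\frac1{\nu_1}\sqrt{\frac{Rf(x^\star)}{nh^{d+2}}\log\frac1{nh^{d+4}}}.$$

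So the two halves are always separated. The question is whether each half holds together.

**Theorem 2 (Bisection in low dimension)** *Suppose $2\le d\le4$ and*

$$\frac1{d+4}<\gamma<\frac1{d+3+\nu_1/\nu_2}. \tag{3}$$

*If $x$ and $x'$ lie in the same half of $\mathcal A$, then $\hat e(x)=\hat e(x')$ w.h.p.*

As in the bounds of Arias-Castro et al. (2016), a ratio of Hessian eigenvalues appears in an exponent. Here it expresses that the bundle becomes thinner than $h$ before the noise begins to deform it.

**Theorem 3 (Disintegration in high dimension)** *Suppose $d\ge6$. If $x,x'\in\mathcal A^+\cup\mathcal A^-$ do not lie on a common gradient line of $f$, then $\hat e(x)\ne\hat e(x')$ w.h.p.*

Theorem 3 holds in the whole range (2), and in particular in the range (3).

## 3. The limit of modal clustering

Suppose that $f$ has finitely many modes, all simple, whose basins $\mathcal A_1,\dots,\mathcal A_M$ carry the whole mass of the distribution $P_f$. These basins are the population clusters (Chacón, 2015). The estimated clusters are the sets on which $\hat e$ is constant.

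**Corollary 1** *(i) Suppose $2\le d\le4$ and (3) holds at every mode. Then w.h.p. there are $2M$ distinct estimated clusters $\hat{\mathcal A}_i^\pm$, and they satisfy $P_f(\hat{\mathcal A}_i^\pm\,\triangle\,\mathcal A_i^\pm)\to0$ in probability.*

*(ii) Suppose $d\ge6$ and (2) holds. Then the largest $P_f$-mass of an estimated cluster tends to zero in probability.*

**Proof** For (i), let $\hat{\mathcal A}_i^\pm$ be the cluster of a fixed point of $\mathcal A_i^\pm$, and integrate Theorems 1 and 2 over the other point, using dominated convergence. For (ii), the square of the largest mass is at most $(P_f\otimes P_f)\{\hat e(x)=\hat e(x')\}$. The expectation of this quantity tends to zero by Theorems 1 and 3. ∎

For example, take a normal density whose covariance matrix has a simple largest eigenvalue. In the range (3) and in dimension 2, 3 or 4, the limiting clusters are the two half-spaces on either side of the hyperplane through the mean orthogonal to the first principal axis.

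Stability of the partition is a standard criterion for choosing the bandwidth (Comaniciu and Meer, 2002). By Corollary 1(i), it can certify a wrong answer. Independent samples, and bandwidths that differ by a power of $n$, produce asymptotically the same partition into $2M$ pieces. Discarding small clusters does not correct it.

Since the end points are nondegenerate, Theorem 1 of Arias-Castro et al. (2016) transfers our theorems to the mean-shift iteration when $a\to0$ fast enough. We do not treat the step $a\asymp h^2$, kernels of unbounded support, or the dimension $d=5$, where the leading term of the Lyapunov exponent vanishes. We also do not claim that the upper limit in (3) is sharp.

## 4. Proofs

Section 4.1 sets up the rescaling and three lemmas. Theorem 1 is proved in Section 4.2. Section 4.3 studies the separation of two lines, from which Theorems 2 and 3 follow in Sections 4.4 and 4.5.

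We write $\ell=\log n$ and $\rho=\nu_2/\nu_1$. The letters $C,c$ denote positive constants that do not depend on $n$. We first fix two large integers $k$ and $K$, depending only on $d$, then a small $\eta>0$, and then a small $r_0\le\eta$. Constants that multiply $\eta$ or $r_0$ do not depend on them.

### 4.1 Preliminary results

By symmetry we consider starting points in $\mathcal A^-$. Take $x^\star=0$, with a diagonal Hessian. We work with a Poisson sample of intensity $nf$, which is justified after Lemma 1.

Put $z=x/h=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and call $s$ the *level* of $z$. The subscript $\perp$ denotes the last $d-1$ coordinates. The rescaled sample points $Z_i$ have intensity $\mu(z)=nh^df(hz)$. Let

$$\mu_0=\mu(0),\qquad \sigma^2=\frac{Rf(0)}{nh^{d+2}},\qquad N=\frac{\sigma}{\nu_1h}.$$

By (2), $N\ge n^c$, $Nh\le n^{-c}$ and $\mu_0h\ge n^c$. Up to a change of time, (1) becomes $z'=v(z)$, where

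$$v(z)=\sigma^{-1}\nabla\hat f(hz)=(R\mu_0)^{-1/2}\sum_i\nabla\Phi(z-Z_i)=b(z)+\xi(z),\qquad b=\mathbb Ev .$$

With $\mathbf\Lambda=\mathrm{diag}(\nu_i/\nu_1)$, Taylor's formula gives, for $\|z\|\ge1$,

$$Nb(z)=-\mathbf\Lambda z+O(h\|z\|^2),\qquad N\nabla b(z)=-\mathbf\Lambda+O(h\|z\|). \tag{4}$$

All higher derivatives of $b$ are $O(1/N)$.

Let $d'=d+d(d+1)/2$ and $\pi(s)=\exp(-s^2/2N^2)$. Define $s_*>0$ by $\pi(s_*)=\ell^{d'+2}/N$, so that $s_*\sim N\sqrt{2\log N}$ and $hs_*\sim r_n$. Set

$$j_0=-\lfloor r_0/h\rfloor,\qquad j_*=-\lceil s_*\rceil,\qquad \mathcal C=\{j_0\le s\le j_*,\ \|y\|\le\eta|s|\}.$$

The ratio of noise to drift at level $s$ is $\epsilon_s=N/|s|$. We say that a point is *near* $\mathcal C$ if it is within distance $\ell$ of $\mathcal C$. Near $\mathcal C$ we have $\epsilon_s\le C\ell^{-1/2}$. There, with $F^0=b_\perp/b_1$, (4) gives

$$\epsilon_sb=e_1+O(\eta),\qquad F^0(s,0)=O(h|s|),\qquad \nabla_yF^0=-\frac{\mathbf\Lambda_\perp+O(\eta)}{|s|}. \tag{5}$$

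For a Borel set $H$, let $\xi^H$ be the centered contribution to $v$ of the points in $H$.

**Lemma 1** *For every integer $i$, every unit cube $S$, and $0\le u\le\sqrt{\mu_0}$,*

$$\mathbb E\exp\big(u\|\xi^H\|_{C^i(S)}\big)\le Ce^{Cu^2},\qquad \mathbb P\big(\|\xi^H\|_{C^i(S)}>u\big)\le Ce^{-u^2/C}.$$

*This uses only that $\mu_0\ge1$ and that the intensity is at most $C\mu_0$.*

**Proof** Each coordinate of each derivative of $\xi^H(z)$ is $\mu_0^{-1/2}$ times the compensated Poisson integral of a bounded function supported in a unit ball. Its log-Laplace transform is therefore at most $Cu^2$ for $|u|=O(\sqrt{\mu_0})$. Sobolev's inequality bounds the $C^i(S)$ norm by the $L^1(S)$ norms of the derivatives of order at most $i+d+1$. Now apply the inequalities of Jensen and Markov. ∎

Let $Q(S)$ be the largest $C^k(S)$ norm of $\xi^H$ as $H$ ranges over the half-spaces $\{s\le i\}$ and $\{s>i\}$, $i\in\mathbb Z$. On a unit cube only boundedly many of these fields are distinct, and $\xi$ is one of them. By Lemma 1, for any fixed $C'$,

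$$Q\big(B(0,C'/h)\big)\le C\sqrt\ell\quad\text{w.h.p.} \tag{6}$$

In particular $\nabla\hat f\to\nabla f$ locally uniformly. So the estimated lines converge to the true ones on bounded time intervals, and small balls around $x^\star$ are forward invariant. Thus w.h.p. the one or two lines under study stay forever in a fixed set that has a neighborhood of arbitrarily small $P_f$-mass $p$. The restrictions of the Poisson and i.i.d. samples to this neighborhood are within $p$ in total variation, because the same is true of $\mathrm{Poisson}(np)$ and $\mathrm{Bin}(n,p)$ (Barbour and Hall, 1984). It therefore suffices to treat the Poisson sample.

Next we describe the field where it nearly vanishes. Define

$$g=e_1+R^{-1}\nabla\partial_1(\Phi*\Phi),$$

so that $g(0)=0$ and $\nabla g(0)=0$. Let $\underline\lambda$ denote the smallest absolute value of an eigenvalue, and put $\delta=\ell^{-(d'+d+3)}$.

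**Lemma 2** *Let $z=(s,y)$ be near $\mathcal C$, with $|s|\le N\ell^{3/4}$, and let $\epsilon=\epsilon_s$. Let $\mathbb P^z$ have density proportional to $e^{-\xi_1(z)/\epsilon}$ with respect to $\mathbb P$.*

*(a) We have $d\mathbb P/d\mathbb P^z=(1+o(1))\,\pi(s)\,e^{v_1(z)/\epsilon}$.*

*(b) Under $\mathbb P^z$ the sample is Poisson. Its intensity differs from $\mu$ only on $B(z,1)$, and only by a factor $1+O(n^{-c})$. The mean of $v(z+\cdot)$ is $b(z+\cdot)+(g-e_1)/\epsilon$, up to $O(n^{-c})$ in $C^2$.*

*(c) Under $\mathbb P^z$, the law of $(v(z),\nabla v(z))\in\mathbb R^{d'}$ is within Prokhorov distance $n^{-c}$ of a normal law with mean $(b(z)-e_1/\epsilon,0)$ and a fixed nonsingular covariance.*

*(d) For a unit cube $S\ni z$,*

$$\mathbb P\big(\min_Sv_1\le1/\ell\big)\le C\ell^{2d}\pi(s),\qquad \mathbb P\big(\min_S[\|v\|+\underline\lambda(\nabla v)]\le\delta\big)\le C\ell^d\delta\,\pi(s).$$

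**Proof** The tilt multiplies the intensity at $z'$ by $\exp\{-\partial_1\Phi(z-z')/(\epsilon\sqrt{R\mu_0})\}$. We have $1/\epsilon\le\ell$ and $b_1(z)=1/\epsilon+O(n^{-c})$. Also $\mu=\mu_0(1+O(n^{-c}))$ on $B(z,1)$. Expanding the exponential gives (b), and gives $\log\mathbb Ee^{-\xi_1(z)/\epsilon}=1/(2\epsilon^2)+o(1)$, which implies (a).

The partial derivatives of $\Phi$ of orders 1 and 2 are linearly independent, as their Fourier transforms show. So the limiting covariance in (c) is nonsingular. By Yurinskii (1977), a sum of independent centered vectors $U_i$ in fixed dimension is within Prokhorov distance $C(\sum\mathbb E\|U_i\|^3)^{1/5}$ of the normal law with the same covariance. Split the sample into $\lceil\mu_0\rceil$ i.i.d. Poisson processes. The sum of third moments is then $O(\mu_0^{-1/2})$, which proves (c).

For (d), outside an event of probability $e^{-c\ell^2}$, both $v$ and $\nabla v$ are $\ell$-Lipschitz on $S$. For the first bound, use a grid of mesh $\ell^{-2}$. By (a), $\mathbb P(v_1\le C/\ell)\le C\pi(s)$ at each grid point.

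For the second, use a grid of mesh $\delta/\ell$. Under the normal law in (c), the event $\{\|v\|\le C\delta,\ \underline\lambda(\nabla v)\le C\delta\}$ has probability $O(\delta^{d+1})$, as one sees by conditioning on the traceless part of the matrix. By (a) and (c), its $\mathbb P$-probability at each grid point is at most $C\delta^{d+1}\pi(s)$. ∎

The last lemma is deterministic. It says that few lines linger near saddles. Its first step follows the polynomial approximation method of Yomdin (1983). Put $\varrho=\delta/(10\ell)$. A *capture ball* of a gradient field is a ball $B(p,\varrho)$, where $p$ is a zero at which the derivative of the field is negative definite.

**Lemma 3** *Fix $L_1\ge3$. Suppose that on $B(0,2L_1)$ the field $v=\nabla U$ and its derivatives up to order $k$ have norm at most $\ell$, and that $\|v\|+\underline\lambda(\nabla v)\ge\delta$. Call a point slow if its line stays in $B(0,L_1+1)$ for time $N^{1/5}$ without entering a capture ball. For large $n$, the slow points have volume at most $e^{-\ell^2}$.*

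*Moreover, if $p\in B(0,L_1+2)$ is the center of a capture ball, then every line that enters $B(p,2\varrho)$ stays there and converges to $p$.*

**Proof** If $p$ is a zero, then $\|\nabla v-\nabla v(p)\|\le\delta/5$ on $B(p,2\varrho)$. This proves the last statement and shows that zeros are at least $2\varrho$ apart.

Cover $B(0,L_1+2)$ with $O(\sqrt\ell)$ cubes of side $\ell^{-1/(2d)}$. If $k$ is large enough, then on each doubled cube a Taylor polynomial of degree less than $k$ approximates $v$ within $o(\delta\varrho)$ in $C^1$. Each zero of $v$ in the cube has a nondegenerate zero of this polynomial map within distance $\varrho$. By Bézout's theorem, the number $J$ of zeros of $v$ in $B(0,L_1+2)$ is $O(\sqrt\ell)$.

A *sojourn* at $p$ begins when a line enters $B(p,\varrho^2)$ and ends when it leaves $B(p,\varrho)$. During a completed sojourn, $U$ increases by at least $c\delta\varrho^2$. This exceeds the oscillation $2\ell\varrho^4$ of $U$ on $B(p,\varrho^2)$. So a line has at most one sojourn at each zero. Outside the balls $B(p,\varrho^2)$, the inverse function theorem gives $\|v\|\ge\delta\varrho^2/4$. Since $dU/dt=\|v\|^2$, the time spent outside sojourns is less than some $T_0=\ell^C\ge\ell^3$.

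Suppose that $\nabla v(p)$ has a positive eigenvalue. Let $w$ be the difference of two solutions in $B(p,\varrho)$, and let $w_\pm$ be its components in the positive and negative eigenspaces. Then

$$\frac d{dt}\big(\|w_+\|^2-\|w_-\|^2\big)\ge\delta\|w\|^2 .$$

If $w_-(0)=0$ and both solutions stay in the ball for time $t$, it follows that $\|w(0)\|\le2\varrho e^{-\delta t/2}$. By Fubini's theorem, the points that stay in $B(p,\varrho)$ for time $t$ have volume at most $e^{-\delta t/2}$.

Let $T_{i+1}=(1+4d\ell/\delta)T_i$. Then $T_{2J+1}=\exp(O(\sqrt\ell\log\ell))\le N^{1/5}$. For a slow point, one of the intervals $(T_i,T_{i+1})$, $0\le i\le2J$, contains no end point of a sojourn. Being longer than $T_0$, it lies within a single sojourn, necessarily at a zero of the type just considered. The flow at time $T_i$ has Jacobian at least $e^{-d\ell T_i}$. For given $i$ and $p$, such points therefore have volume at most

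$$e^{d\ell T_i-\delta(T_{i+1}-T_i)/2}=e^{-d\ell T_i}.$$

Summing over $i$ and $p$ completes the proof. ∎

### 4.2 Proof of Theorem 1

From now on $j$ denotes an integer in $[j_0,j_*]$. Call a point $z=(s,y)$ *bad* if $Q(\{z\})>\eta/\epsilon_s$. At other points near $\mathcal C$, we have $\epsilon_sv=e_1+O(\eta)$.

A unit cube near $\mathcal C$ contains a bad point with probability at most $n^{-c}$, and cubes more than 2 apart are independent. A union bound gives a constant $C_0$ such that, w.h.p., the bad points in every ball of radius $\ell$ centered in $\mathcal C$ are covered by $C_0$ unit cubes.

**Claim 1.** *There is an integer $L\ge3$ such that, w.h.p., every line started at a point $(j,y)\in\mathcal C$ stays within distance $L$ of that point until it reaches level $j+1$, and forever if it never does.*

Suppose that the line reaches distance $L$ first. For each bad cube in turn, replace the stretch between the first and last visits with a jump. There remain at most $C_0$ jumps, each of length at most $\sqrt d$, and arcs along which the level increases by at least half the arc length. The net gain in level is at most 1, so the arcs have total length at most $2(1+C_0\sqrt d)$. This is impossible if $L>2+3C_0\sqrt d$.

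Now consider the line from $x$. Let $\mathcal U_j=\{j\le s\le0,\ \|y\|\le|j_0|\}$, and let $z_j$ be the point where the line first hits $\mathcal U_j$. We say that the line is *alive* at $j$ if, for every $i\in[j_0,j]$:

- the point $z_i$ exists and has the form $(i,Y_i)\in\mathcal C$;
- when $i>j_0$, the arc from $z_{i-1}$ to $z_i$ lies in $B(z_{i-1},L)$.

Let $\mathcal F_j$ be generated by the sample outside $\{j+1<s<-1,\ \|y\|<|j_0|-1\}$. The line up to $z_j$ is $\mathcal F_j$-measurable, since $v(z)$ depends only on the sample in $B(z,1)$.

We use the following consequence repeatedly. Consider a property of points $z$ that is determined by the sample in $B(z,1)$. Suppose that it occurs in any given unit cube near $\mathcal C\cap\{s=j\}$ with probability at most $p_j$. Then for every fixed integer $L'$,

$$\mathbb P\big(\text{alive at } j,\text{ and the property occurs in } B(z_j,L')\ \big|\ \mathcal F_{j-L'-2}\big)\le Cp_j. \tag{7}$$

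Indeed, the ball lies at levels at least $j-L'$ and within a bounded distance of $z_{j-L'-2}$. The sample that matters there is independent of $\mathcal F_{j-L'-2}$. For the boundedly many levels $j<j_0+L'+2$ we use (6) instead.

**Claim 2.** *W.h.p. the line is alive at $j_0$. If it is alive at $j<j_*$ but not at $j+1$, it stays in $B(z_j,L)$ forever. Moreover, $\|Y_j\|\le N(\log\ell)^{1/3}$ whenever it is alive at a level $j$ with $|j|\le2s_*$.*

For small $r_0$, the true line first hits $\mathcal U_{j_0}$ transversally, at a point of its base with $\|y\|\le\eta|j_0|/4$. So $\|Y_{j_0}\|\le\eta|j_0|/3$ w.h.p.

Fix $c_1\in(1,\rho\wedge2)$. Let $Q_i=Q(B(z_i,2))$ if the line is alive at $i$, and $Q_i=0$ otherwise. If $\epsilon_iQ_i$ is below a small constant, the line is a graph over $[i,i+1]$ with slope $F^0+O(\epsilon_iQ_i)$. Otherwise its displacement is at most $L\le C\epsilon_iQ_i$. In either case, if it reaches level $i+1$, then (5) gives

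$$\frac{\|Y_{i+1}\|}{|i+1|^{c_1}}\le\frac{\|Y_i\|+Ch|i|+C\epsilon_iQ_i}{|i|^{c_1}}.$$

Summing, we obtain

$$\|Y_j\|\le\Big(\frac\eta3+Cr_0\Big)|j|\Big|\frac j{j_0}\Big|^{c_1-1}+C|j|^{c_1}\sum_{i<j}|i|^{-c_1}\epsilon_iQ_i .$$

By (7) and Lemma 1, the maximum of the last term over a dyadic range of $|j|$ has expectation $O(N)$. Dividing by $|j|$ and summing over the dyadic ranges shows that this term is uniformly $o_P(|j|)$. So w.h.p. the line does not leave $\mathcal C$ through its side, and Claim 1 gives the second assertion. When $|j|\le2s_*$, the first term is $o(N)$ because $Nh\le n^{-c}$. This gives the third assertion.

We need four notions for a level $j$ at which the line is alive. The level is *clear* if $B(z_j,3L)$ contains no bad point. Each bad cube spoils at most $6L+2$ levels. So w.h.p. there is a clear level among any $L_0=C_0(6L+2)+1$ consecutive ones. Put

$$L_1=(L_0+1)L,\qquad m=2K+2,\qquad L_2=2L_1+2m+4 .$$

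The level $j$ is:

- *quiet* if $Q(B(z_j,L_2))\le\epsilon_j^{-1/8}$;
- *ready* if the single field $\xi^{\{s\le j+1\}}$ satisfies this bound, which is an $\mathcal F_j$-measurable condition;
- *risky* if $v_1\le1/\ell$ somewhere in $B(z_j,L_1)$.

A quiet level is both ready and clear.

**Claim 3.** *For every fixed $\kappa>0$, the following hold w.h.p.*

*(a) All levels with $|j|\ge N\ell^5$ are quiet, and at most $n_q=N\exp(-\ell^{1/9})$ levels are not quiet.*

*(b) There are at most $N^{1/4}$ risky levels, and they all satisfy $|j|\le(1+\kappa)s_*$.*

*(c) At every risky level, the hypotheses of Lemma 3 hold on $B(z_j,2L_1)$.*

By (6), the levels with $|j|\ge N\ell^5$ are quiet, and those with $|j|\ge N\ell^{2/3}$ are not risky. For the other levels we use (7). By Lemma 1, a level fails to be quiet with probability at most $C\exp(-c\ell^{1/8})$. By Lemma 2(d), it is risky with probability at most $C\ell^{2d}\pi(j)$. Markov's inequality gives (a) and (b). The bounds on derivatives in (c) follow from (4) and (6). By Lemma 2(d), the nondegeneracy condition fails with total probability at most $CN\ell^{2/3}\ell^d\delta\,\pi(s_*)=C\ell^{-1/3}$.

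**Claim 4.** *W.h.p. the line is not alive at $j_*$.*

Call $j$ a *trial* if it is a ready level divisible by 5, with

$$|j_*|+5\le|j|\le|j_*|+N\ell^{-1/2},\qquad \|Y_j\|\le N(\log\ell)^{1/3}.$$

By Claims 2 and 3, w.h.p. a line that is alive at $j_*$ has survived at least $cN\ell^{-1/2}$ trials. So it suffices to show that, given $\mathcal F_j$, a trial stops the line before level $j+4$ with probability at least $c\ell/N$.

Let $z=z_j+3e_1$ and $\epsilon=\epsilon_{j+3}\asymp\ell^{-1/2}$. Consider the event

$$\|v(z)\|\le\epsilon^2,\qquad\|\nabla v(z)+I\|\le\epsilon^2,\qquad\|v(z+\cdot)-g/\epsilon\|_{C^2(B(0,4))}\le C\epsilon^{-1/8}. \tag{8}$$

Work under $\mathbb P^z$, given $\mathcal F_j$. By Lemma 2(c), the first two conditions hold with probability at least $c\epsilon^{2d'}\exp(-C(\log\ell)^{2/3})$. By readiness, Lemma 2(b) and Lemma 1, the third fails with probability at most $C\exp(-c\ell^{1/8})$. Lemma 2(a) then shows that, under $\mathbb P$, the event (8) has conditional probability at least $c\ell^{-d'-1}\pi(s_*)=c\ell/N$.

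On this event, for $\|w\|\le4$,

$$\epsilon v(z+w)=g(w)-\epsilon w+O(\epsilon^3+\epsilon^{7/8}\|w\|^2). \tag{9}$$

We have $g_1(w)=(2R)^{-1}\int(\partial_1\Phi(u+w)-\partial_1\Phi(u))^2du$, which is positive for $w\ne0$. By spherical symmetry, with $\kappa_0=(6R)^{-1}\int(\partial_1^2\Phi)^2$,

$$g_1(w)=\kappa_0(3w_1^2+\|w_\perp\|^2)+O(\|w\|^4),\qquad g_\perp(w)=\big(2\kappa_0+O(\|w\|^2)\big)w_1w_\perp .$$

The line starts at $w=-3e_1$. Write $t=-w_1$, and follow the line while $t\ge\epsilon^{5/4}$ and $\|w_\perp\|\le\epsilon^{1/16}t$. There, the first coordinate of (9) is $(1+o(1))(g_1+\epsilon t)\ge c(t^2+\epsilon t)$, and the error term is $O(\epsilon^{3/4})$ times this coordinate. Hence, for a small constant $t_0$,

$$\frac{d\|w_\perp\|}{dw_1}\le C\epsilon^{3/4}+\begin{cases}C\|w_\perp\|,&t\ge t_0,\\ -\|w_\perp\|/(2t),&t<t_0.\end{cases}$$

It follows that $\|w_\perp\|\le C\epsilon^{3/4}\sqrt t\le C\epsilon^{1/8}t$. So the constraint on $w_\perp$ is never violated, and the line reaches $B(z,2\epsilon^{5/4})$. By (9), the larger ball $B(z,c\epsilon)$ is forward invariant. This proves the claim.

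**Claim 5.** *W.h.p., for every level $j$ that is both clear and risky, the line leaves $B(z_j,L_1)$ or enters a capture ball within time $N^{1/4}$ of passing $z_j$.*

The idea is to randomize the position of the line relative to the sample ahead of it. Let $E_j$ be the event that:

- the level $j$ is clear, and the hypotheses of Lemma 3 hold on $B(z_j,2L_1)$;
- the conclusion of the claim fails at $j$;
- after reaching level $j+3$, the line never goes below it.

W.h.p. the last condition holds at every clear level. Indeed, the line climbs monotonically to level $j+L+3$, after which Claims 2 and 4 apply. In view of Claim 3(c), it suffices to show that $\mathbb P(E_j)\le Cn^{-2}$.

Condition on $\mathcal F_j$. For $\tau\in\mathbb R^{d-1}$ with $\|\tau\|\le n^{-3}$, translate the sample points in the box

$$\{j+1<s<j+3L_1,\ \|y-Y_j\|_\infty<3L_1\}$$

by $(0,\tau)$, wrapping around at its sides. This changes the intensity by $O(n^{-2})$ in $L^1$, and hence the law of the sample by $O(n^{-2})$ in total variation. Now fix the sample, and let $S$ be the set of $\tau$ for which the translated sample belongs to $E_j$. By Fubini's theorem, it is enough to show that $S$ has measure at most $C\ell^2e^{-\ell^2}$.

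Take $\tau_0\in S$, and let $v=v^-+v^+$ be the corresponding field, where $v^+$ comes from the points above level $j+1$. On $B(z_j,2L_1)$, the field that corresponds to $\tau$ is

$$v_\tau(s,y)=v^-(s,y)+v^+(s,y-\tau+\tau_0).$$

On $B(z_j,3L)$ we have $\nabla_yv^\pm=O(\eta/\epsilon_j)$. For the centered parts, this holds because $j$ is clear. For the means, an integration by parts in $y$ gives the bound $C\sup\|\nabla_yf\|/\sigma=O(\eta/\epsilon_j)$.

Consequently, over $[j,j+3]$ the $v_\tau$-line from $z_j$ is a graph, and the derivatives of its slope field in $y$ and in $\tau$ are $O(\eta)$. The map $\Psi(\tau)=Y_{j+3}(\tau)-\tau+\tau_0$ therefore has derivative $-I+O(\eta)$. So it is injective, with Jacobian bounded away from zero.

Above level $j+2$, the field $v_\tau$ is a translate of $v$. Hence, for $\tau\in S$, the points visited during the time interval $[0,\ell^{-2}]$ by the $v$-line from $(j+3,\Psi(\tau))$ are slow for $v$. Since $v_1\ge1$ there, these points fill a volume of at least $c\ell^{-2}$ times the measure of $S$. Lemma 3 gives the required bound.

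**Conclusion.** Let $j$ be the last clear level. By Claims 2 and 4, the line stays in $B(z_j,L_1)$ forever, so $j$ is risky. By Claim 5 and Lemma 3, the line converges to a nondegenerate local maximum. By Claims 2 and 3(b), this maximum is located at $-s_*e_1+o_P(s_*)$. Since $hs_*\sim r_n$, the theorem follows. ∎

### 4.3 The separation of two lines

Consider two starting points in $\mathcal A^-$, and mark the second line with primes. When both lines are alive at $j$, put $W_j=Y_j-Y_j'$.

We first describe the operator that governs $W_j$. Let $G(y)=R^{-1}\int(\Phi*\Phi)(s,y)\,ds$. This is an autocorrelation function, so $G(y)=\int\cos(u\cdot y)\hat G(u)\,du$, where $\hat G$ is radial, nonnegative, rapidly decreasing, and positive near 0. Define

$$A(w)=\nabla^2G(w)-\nabla^2G(0)=\int uu^\top(1-\cos(u\cdot w))\hat G(u)\,du,\qquad\mathcal LV=\mathrm{tr}(A\nabla^2V).$$

With $r=\|w\|$, the matrix $A(w)$ has an eigenvalue $A_\parallel(r)$ in the direction of $w$, and an eigenvalue $A_\perp(r)$ of multiplicity $d-2$. Both are positive for $r>0$, and they equal a common constant for $r\ge2$. Since $\int u_1^4\hat G=3\int u_1^2u_2^2\hat G$, there is $\alpha>0$ such that

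$$A_\parallel=3\alpha r^2+O(r^4),\qquad A_\perp=\alpha r^2+O(r^4).$$

When $d=2$, only $A_\parallel$ is present. In all cases,

$$\mathcal L\log\|w\|=\frac{(d-2)A_\perp-A_\parallel}{r^2}=(d-5)\alpha+O(r^2), \tag{10}$$

and this function is bounded.

Let $V$ be smooth away from 0, with

$$\|\nabla^iV(w)\|\le C\|w\|^{-i},\qquad i=1,2,3. \tag{11}$$

Fix a smooth, compactly supported map $\chi:\mathbb R^d\to B(0,1/4)$ that is the identity near 0. Given a level $j$, put

$$\tilde v=\epsilon_jb+\chi(\epsilon_j\xi),\qquad F=\tilde v_\perp/\tilde v_1 .$$

Suppose that $j$ is ready for both lines and that $W_j\ne0$. Let $\tilde Y,\tilde Y'$ solve $dy/ds=F(s,y)$ from $z_j,z_j'$, let $\tilde W=\tilde Y-\tilde Y'$, and set

$$D_j=V(\tilde W_{j+m+1})-V(\tilde W_{j+m}).$$

Otherwise set $D_j=0$. If $j$ is quiet for both lines, the truncation has no effect, so that

$$D_j=V(W_{j+m+1})-V(W_{j+m}). \tag{12}$$

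In that case the levels $j+m$ and $j+m+1$ are clear. We write $\mathbb E_j$ for expectation given $\mathcal F_j$.

**Lemma 4** *If $j$ is ready for both lines and $W_j\neq0$, then $\mathbb E_jD_j^2\le C\epsilon_j^2$ and*

$$\mathbb E_jD_j=\epsilon_j^2\Big(\mathcal LV(W_j)+\frac{O(\eta)}{1+\|W_j\|^2}\Big)+\frac{\theta_j}{|j|}+O\big(\epsilon_j^K+\epsilon_j\sqrt h\big), \tag{13}$$

*where $|\theta_j|\le C$. For $V=\log\|\cdot\|$ we have $\theta_j\le-\rho+C\eta$.*

**Proof** Condition on $\mathcal F_j$. Write $\epsilon=\epsilon_j$, $W=W_j$ and $\omega=\|W\|\wedge1$. In this proof, $O(\cdot)$ is understood in $L^q$ for every finite $q$.

Since $\|F\|\le1$, only the balls of radius $2m+4$ around $z_j$ and $z_j'$ matter. By readiness and Lemma 1, on these balls $\xi=O(\epsilon^{-1/8})$ in $C^3$, and $\xi=O(1)$ in $C^3$ at levels $s\ge j+2$. The factors $\exp(C\epsilon\|\xi\|_{C^3})$ that arise from Gronwall's lemma are $O(1)$. In particular, $\|\tilde W_s\|/\|W\|$ and its inverse are $O(1)$.

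For a function $U$, let $\Delta_sU=U(s,\tilde Y_s)-U(s,\tilde Y'_s)$, which is $O(\omega\|U\|_{C^1})$. With $F^1=F-F^0$,

$$D_j=\int_{j+m}^{j+m+1}\nabla V(\tilde W_s)\cdot\big(\Delta_sF^0+\Delta_sF^1\big)\,ds .$$

By (5), the term with $F^0$ has the form asserted for $\theta_j/|j|$. The term with $F^1$ is $O(\epsilon)$. This proves the bound on the second moment. We compute the mean of the term with $F^1$ in three steps.

*Reduction to a stationary field.* Replace $\epsilon b$ with the constant $\beta=\epsilon b(z_j)$. In $\xi$, replace the sample above level $j+1$, together with its compensator, by a homogeneous Poisson process of intensity $\mu(z_j)$ on that half-space.

On the two balls, the first change is $O((1+\|W\|)/|j|)$ in $C^3$. The two intensities differ there by at most $C\mu_0h(1+\|W\|)$. Under the natural coupling, Lemma 1 shows that $\xi$ changes by $O(\sqrt{h(1+\|W\|)})$ in $C^3$.

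Put $\vartheta=(1+\|W\|)(1/|j|+\sqrt h)$. By Gronwall's lemma, each solution moves by $O(\vartheta)$, and their difference moves by $O(\vartheta\omega)$. For $s\ge j+2$, the quantity $\Delta_sF^1$ changes by $O(\epsilon\vartheta\omega)$. By (11), the term with $F^1$ changes by $O(\epsilon/|j|+\epsilon\sqrt h)$. We absorb the first of these errors into $\theta_j/|j|$.

From now on we work with the modified field. Then $F^0=\bar F:=\beta_\perp/\beta_1$ is constant. We fix $s\in[j+m,j+m+1]$ and write the integrand as

$$\nabla V(W)\cdot\Delta_sF+\big(\nabla V(\tilde W_s)-\nabla V(W)\big)\cdot\Delta_sF. \tag{14}$$

*The first term has almost no mean.* Let $\phi_{t,s}$ be the flow of $F$. Let $M_t(y)$ be the conditional expectation of $F(s,\phi_{t,s}(y))$ given the sample at levels up to $t+1$. For $t\ge j+2$, the field $M_t$ is stationary in $y$ and depends only on the sample at levels in $(t-1,t+1]$. Given the sample up to level $t-1$, its conditional mean is therefore a constant $c_t$. By the tower property,

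$$M_{t-2}(y)-c_t=\mathbb E\big[M_t(\phi_{t-2,t}(y))-M_t(y+2\bar F)\ \big|\ \text{sample up to level } t-1\big].$$

For $t\ge j+4$, we have $\phi_{t-2,t}(y)-y-2\bar F=O(\epsilon)$ in every local $C^i$ norm. So if $\nabla M_t=O(\epsilon^p)$ in all these norms, then $M_{t-2}-c_t=O(\epsilon^{p+1})$ in all of them.

We start from $\nabla M_s=O(\epsilon)$ and iterate $K$ times, which is possible because $s-2K\ge j+2$. This shows that $M_{s-2K}$ is constant up to $O(\epsilon^K)$ in $C^1$. Hence

$$\mathbb E_j\Delta_sF=\mathbb E_j\big[M_{s-2K}(\tilde Y_{s-2K})-M_{s-2K}(\tilde Y'_{s-2K})\big]=O(\epsilon^K\omega).$$

The first term of (14) thus has mean $O(\epsilon^K)$.

*The second term gives $\mathcal L$.* Let $\zeta=(\xi_\perp-\bar F\xi_1)/\beta_1$, and put

$$\Gamma_u=\zeta\big(u,Y_j+(u-j)\bar F\big)-\zeta\big(u,Y_j'+(u-j)\bar F\big).$$

Then $\Delta_uF=\epsilon\Gamma_u+O(\epsilon^{7/4}\omega)$, and $\tilde W_s-W=\int_j^s\Delta_uF\,du$. By (11), the second term of (14) equals

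$$\epsilon^2\int_j^s\nabla^2V(W)[\Gamma_u,\Gamma_s]\,du+O\big(\epsilon^{21/8}\omega^2/\|W\|^2\big).$$

For $u\le s-2$, the vector $\Gamma_s$ is centered and independent of $\Gamma_u$. For $u>s-2$, both vectors involve only the homogeneous process, for which $\xi$ has covariance function $-(\mu(z_j)/\mu_0)R^{-1}\nabla^2(\Phi*\Phi)$. If $\beta=e_1$ and $\mu(z_j)=\mu_0$, this gives

$$\int_j^s\mathbb E_j\Gamma_u\Gamma_s^\top\,du=A(W).$$

In general, the integral is a smooth function of $(\beta,\mu(z_j)/\mu_0,W)$ with bounded derivatives. It is even in $W$ and vanishes at $W=0$. So it equals $A(W)+O(\eta\omega^2)$. Since $\omega^2/\|W\|^2\le2/(1+\|W\|^2)$ and $\epsilon\to0$, this proves (13). ∎

The variable $D_j$ is $\mathcal F_{j+m+1}$-measurable. Along each residue class modulo $m+1$, the variables $D_j-\mathbb E_jD_j$ are therefore martingale differences. Also $\sum_{i\le j}\epsilon_i^2\le CN^2/|j|$. Doob's inequality on dyadic ranges of $N^2/|j|$ gives

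$$\max_j\ \big(1+N^2/|j|\big)^{-2/3}\ \Big|\sum_{i\le j}(D_i-\mathbb E_iD_i)\Big|=O_P(1). \tag{15}$$

We will also use the crude bounds $|\mathbb E_jD_j|\le C$ and, on the event (6), $|D_j|\le C\ell$.

### 4.4 Proof of Theorem 2

Take $V=\log\|\cdot\|$. We work on the events of Section 4.2 for both lines. We may assume that $W_j$ never vanishes, since otherwise the lines coincide.

Condition (3) says that $N^2h\le h^{1/\rho}n^{-c}$. In particular $\epsilon_j\sqrt h=o(1/|j|)$. By (10) and (13), at a level that is ready for both lines,

$$\mathbb E_jD_j\le-\frac{\rho-C\eta}{|j|}+C\epsilon_j^2. \tag{16}$$

Because $d\le4$, we also have at such a level

$$\mathbb E_jD_j\le-c\,\epsilon_j^2\qquad\text{if }\|W_j\|\le\eta. \tag{17}$$

**Claim.** *W.h.p., at every clear level $j$ of the first line with $|j|\le N^2$, the second line is alive and*

$$\log\|W_j\|\le-c\ell-cN^2/|j|. \tag{18}$$

**Contraction by the density.** All levels with $|j|\ge N^2/2$ are quiet, and the first $m$ steps change $V(W_j)$ by $o(1)$. For $N^2/2\le|j|\le N^2$, (12), (15) and (16) give

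$$\log\|W_j\|\le\log\frac1h-(\rho-C\eta)\log\frac1{N^2h}+O_P(1).$$

For small $\eta$, the right-hand side is w.h.p. at most $-c_2\ell$, for a constant $c_2>0$. This proves (18) in this range.

**Contraction by the noise.** We continue by induction over consecutive clear levels $j<j'\le j+L_0$ of the first line. If $j-m$ is quiet for both lines, then $j'=j+1$, and the increment of $V$ is $D_{j-m}$.

Otherwise, call the step *exceptional*. By Claim 3(a), there are at most $2n_q$ exceptional steps, and they have $|j|\le N\ell^5$. At such a step the induction hypothesis gives $\|W_j\|\le\exp(-cN/\ell^5)$.

Let $T$ be the time that the first line takes from $z_j$ to $z_{j'}$. If $j$ is not risky, then $T\le L_0\ell$. If $j$ is risky, then $T\le N^{1/4}$ by Claim 5, since a captured line reaches no further clear level. By (6), $v$ is $\ell$-Lipschitz. So during this time the second line stays within $\|W_j\|e^{\ell T}=o(1)$ of the first.

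Before reaching $z_{j'}$, the first line comes within distance 1 of level $j'$ only inside $B(z_{j'},2L)$. As $j'$ is clear, both lines move there in the direction $e_1+O(\eta)$. Hence the second line reaches level $j'$ as well, and $\|W_{j'}\|\le C\|W_j\|e^{\ell T}$.

By Claim 3, all the exceptional steps together increase $V$ by at most $C\ell^2n_q+C\ell\sqrt N$. The indices $i$ that are not quiet for both lines contribute at most $C\ell n_q$ to each of the sums $\sum D_i$, $\sum\mathbb E_iD_i$ and $\sum\epsilon_i^2$. At the remaining indices with $|i|\le N^2$, (17) applies by the induction hypothesis. With (15), we obtain

$$\log\|W_{j'}\|\le-c_2\ell-c_3\frac{N^2}{|j'|}+O_P(1)\Big(\frac{N^2}{|j'|}\Big)^{2/3}+o\Big(\frac N{\ell^5}\Big)\mathbf 1\{|j'|\le N\ell^5\},$$

where $c_3>0$ and the $O_P(1)$ term does not depend on $j'$. W.h.p., the last two terms are at most $c_2\ell/2+c_3N^2/(2|j'|)$ for all $j'$. This closes the induction.

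**Capture.** Let $j$ be the last clear level of the first line. As shown at the end of Section 4.2, this line enters a capture ball $B(p,\varrho)$ within time $N^{1/4}$ of passing $z_j$. By (18), the second line is at that moment within distance

$$\exp\big(-cN/\sqrt\ell+\ell N^{1/4}\big)<\varrho$$

of the first. By Lemma 3, both lines converge to $p$. ∎

### 4.5 Proof of Theorem 3

Points in different halves are covered by Theorem 1, so let $x,x'\in\mathcal A^-$. Their true lines cross the base of $\mathcal U_{j_0}$ at a mutual distance of order $1/h$. Hence $\|W_{j_0}\|\ge1$ w.h.p. We work on this event and on the events of Section 4.2. The plan is to show that the lines are close to each other too rarely for either of them to be stopped at such a moment.

**A test function.** We construct an increasing radial function $V$ that satisfies (11) and

$$\mathcal LV=\frac1{1+r^2}.$$

In terms of $u=rV'(r)$ and $t=\log r$, this equation reads $du/dt+qu=\psi$, where

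$$q=\frac{(d-2)A_\perp}{A_\parallel}-1,\qquad \psi=\frac{r^2}{(1+r^2)A_\parallel}>0 .$$

The functions $q$ and $\psi$ are bounded, and so are their derivatives in $t$. Moreover, $q=d-3$ for large $t$, and $q\to(d-5)/3$ as $t\to-\infty$. Both values are positive because $d\ge6$. Therefore

$$u(t)=\int_{-\infty}^t\exp\Big(-\int_{t'}^tq\Big)\psi(t')\,dt'$$

is a positive solution that is bounded together with its derivatives. This gives $V$, which we normalize to vanish at $r=1$.

**Collisions.** Let $L_3=2L+2L^2$. Call $j$ a *collision* if both lines are alive at $j$, $\|W_j\|\le L_3$, and $j$ is risky for at least one of them.

If the lines have the same limit, there is a collision. Indeed, let $j\le j'$ be the last levels at which they are alive. The common limit lies within distance $L$ of the corresponding point of each line. So $j'-j\le2L$ and $\|W_j\|\le L_3$, and $j$ is risky for the line that stops there.

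It remains to show that w.h.p. there is no collision. Let $j^\dagger$ be the first collision or, if there is none, the last level at which both lines are alive.

**The lines are rarely close.** For $j<j^\dagger$ with $|j|\le N\ell^5$, we have

$$|V(W_{j+1})-V(W_j)|\le C\ell^8 .$$

If $\|W_j\|>L_3$, this follows from (11), since each line moves by at most $L$. Otherwise $j$ is risky for neither line. Both lines are then graphs over $[j,j+1]$, along which $v_1>1/\ell$, $\|v\|\le C\ell^5$ and $\|\nabla v\|\le\ell$. So $\|dW/ds\|\le C\ell^8\|W\|$, and (11) applies again. These bounds and (12) also show that $W_j\ne0$ up to $j^\dagger$.

We have $V(W_{j^\dagger})\le C\ell$ and $V(W_{j_0+m})\ge-C$. So (12) and Claim 3(a) give

$$\sum_{j<j^\dagger-m}D_j\le C\ell+C\ell^8n_q .$$

By (15), this sum differs from the sum of the conditional means by $O_P(N^{2/3})$. For small $\eta$, (13) gives

$$\sum_{j<j^\dagger-m}\mathbb E_jD_j\ge\frac12\sum_j\frac{\epsilon_j^2}{1+\|W_j\|^2}-C\big(\ell+N\ell^{-(K-1)/2}+N\ell\sqrt h\big),$$

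where the sum on the right is over the levels $j<j^\dagger-m$ that are ready for both lines.

Call a level $j$ *close* if both lines are alive at $j$, $|j|\le3s_*$, and $\|W_j\|\le L_3+2L(L_1+2)$. At a close level, $\epsilon_j^2\ge c/\ell$. At most $2n_q$ levels fail to be ready for both lines. Comparing the last two displays, we find that w.h.p. the number of close levels $j\le j^\dagger$ is at most

$$n_1=N\ell^{2-(K-1)/2}.$$

**Conclusion.** Suppose that $j^\dagger$ is a collision. By Claim 3(b), the level $i=j^\dagger-L_1-2$ is then close, so it is among the first $n_1$ close levels.

The event that a given level $i$ is among the first $n_1$ close levels is $\mathcal F_i$-measurable. By (7) and Lemma 2(d), given $\mathcal F_i$, the level $i+L_1+2$ is risky for one of the lines with probability at most $C\ell^{2d}\pi(s_*)$. Summing over $i$, the probability of a collision is at most

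$$o(1)+Cn_1\ell^{2d}\pi(s_*)=o(1)+C\ell^{2d+d'+4-(K-1)/2}.$$

With $K=4d+2d'+11$, this tends to zero. ∎
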